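# FIRST-ORDER CONDITIONS IN NONDIFFERENTIABLE MINIMAX PROBLEMS OF MOUNTAIN PASS AND LINKING TYPE

Claude

*Autonomous unpublished manuscript*

## Introduction

Y. Yoshinaga [18] sharpened the multiplier rule of F. H. Clarke [3] for programs with inequality constraints. In his rule the generalized gradient may be replaced by any convex weak* compact set whose support function majorizes the upper Dini derivative at the solution. A differentiable function thus enters through its ordinary gradient, whether or not that gradient is continuous.

A second source of stationary points is the minimax method, in which the maximum of a function is minimized over paths, or over $k$-dimensional surfaces with a prescribed boundary. Here a whole surface has to be lowered continuously, and the known conditions use derivatives which control the function uniformly near a point. A. Ambrosetti and P. H. Rabinowitz [1] treat $C^1$ functions, N. Ghoussoub and D. Preiss [9] assume that the derivative is norm-to-weak* continuous, and K.-C. Chang [2] uses Clarke's gradient. The metric theories [5], [11], [13] use the weak slope or its variants, which may vanish where the ordinary derivative does not. So the imprecision which [18] removed for minima remains for minimax values.

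The purpose of this paper is to remove it. The main result is a variational principle for continuous functions on closed convex subsets of a Banach space. It says that a $k$-dimensional minimax value is approached at points where the region of descent is empty or has a hole of dimension less than $k$, visible to first order at every small scale. No compactness is assumed. The consequences are as follows.

1. An everywhere Fréchet differentiable function on a Banach space has a Palais–Smale sequence at each such value. Its derivative need not be continuous or locally bounded.
2. For B-differentiable data, an approximate Fritz John condition holds in which each function is represented by $k+1$ of the convex sets of [18], drawn from any exhaustive family. We allow a closed convex set constraint, and inequality constraints which hold strictly on the prescribed boundary.
3. For arbitrary locally Lipschitz functions on a Hilbert space, an approximate condition holds with $k+1$ subgradients. In $\mathbb R^n$ it gives Palais–Smale sequences for the Michel–Penot subdifferential. Under a boundedness assumption in $\mathbb R^n$, it also gives a point where $0$ is a convex combination of $k+1$ limiting subgradients. Chang's theorem gives $n+1$.

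Some related ideas should be mentioned. Mountain pass points defined by the disconnection of a level set occur in G. Katriel [13], and pairs of opposite normals at such points occur in A. S. Lewis and C. H. J. Pang [14]. For minima of smooth functions, the relation between the index and the number of active gradients is familiar from [8]. In finite dimensions, N. Vichery [17] defines a subdifferential by the local homology of level sets. It has a closed graph, and so does not in general reduce to the gradient of a differentiable function. Our proof combines Ekeland's principle [7] with the scheme of Perron's method (cf. [12]) and an induction on $k$.

Section 1 contains definitions and two lemmas. Section 2 proves the variational principle. Section 3 derives conditions of Fritz John and Kuhn–Tucker type, and Section 4 treats Lipschitz functions without directional derivatives. The examples of Section 5 show that $k+1$ cannot be lowered, that exact stationary points need not exist in the first two results, and that Fréchet differentiability cannot be weakened to Gâteaux differentiability.

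## 1. Convex approximations of functions

Let $X$ be a real Banach space with dual $X^*$, and let $U(x,r)$ be the open ball with center $x$ and radius $r$. Throughout, $Q$ is a nonempty closed convex subset of $X$, with its relative topology. For $x\in Q$ we put
$$T(x)=\{\lambda(y-x)\mid \lambda>0,\ y\in Q\},$$
and we denote the polar cone of $T(x)$ by $N(x)$. The support function of $B\subset X^*$ is written $\delta^*(\cdot\mid B)$.

For a continuous function $f:X\to\mathbb R$ let
$$f^\square(x;d)=\limsup_{t\downarrow0}\,[f(x+td)-f(x)]\,t^{-1}.$$
As in [18], a nonempty convex $w^*$-compact set $B\subset X^*$ is said to satisfy (H) for $f$ at $x$ if
$$\delta^*(d\mid B)\ge f^\square(x;d)\qquad\forall d\in X. \tag{H}$$

DEFINITION 1. The function $f$ is *B-differentiable* at $x$ if $f^\square(x;\cdot)$ is finite and
$$f(x+v)=f(x)+f^\square(x;v)+o(\|v\|).$$
A family $\mathcal E$ of sets satisfying (H) is *exhaustive* for $f$ at $x$ if
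$$f^\square(x;d)=\inf_{B\in\mathcal E}\delta^*(d\mid B)\qquad\forall d\in X.$$

If $f$ is B-differentiable at $x$, the difference quotients converge uniformly on bounded sets, so $f^\square(x;\cdot)$ is continuous. On $\mathbb R^n$, every locally Lipschitz function with one-sided directional derivatives is B-differentiable. If $f$ is Fréchet differentiable at $x$, the single set $\{Df(x)\}$ forms an exhaustive family.

Exhaustive families are the upper exhausters of [6]. They exist whenever $p=f^\square(x;\cdot)$ has a Lipschitz constant $K$, because $d\mapsto\inf_{t\ge0}\{tp(v)+K\|d-tv\|\}$ is a continuous sublinear majorant of $p$ which agrees with $p$ at $v$.

LEMMA 1. *Let $B\subset X^*$ be nonempty, convex and $w^*$-compact, let $x\in Q$, and let $\operatorname{dist}(0,B+N(x))>\theta>0$. Then $\delta^*(d\mid B)<-\theta\|d\|$ for some $d\in T(x)$.*

PROOF. The sum of $B$, $N(x)$ and the closed ball of radius $\theta$ is convex and $w^*$-closed, and it does not contain $0$. Separation gives $d\in X$ with
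$$\delta^*(d\mid B)+\delta^*(d\mid N(x))+\theta\|d\|<0.$$
The middle term must be $0$, so $d\in\operatorname{cl}T(x)$. Since $B$ is bounded, the strict inequality persists at nearby points of $T(x)$. ∎

We need some topological terms. All maps are continuous and all polyhedra are compact. A polyhedral pair $(P,P_0)$ consists of a polyhedron and a possibly empty subpolyhedron. Such pairs have the homotopy extension property [10, Chapter 0].

A pair of spaces $(A,A')$ is *$k$-connected* if every map $(P,P_0)\to(A,A')$ with $\dim P\le k$ is homotopic in $A$, relative to $P_0$, to a map into $A'$. Every pair is $(-1)$-connected.

DEFINITION 2. Let $k\ge0$. A subset $A$ of a space $W$ is *$k$-fillable in $W$* if $W\ne\emptyset$ and every map from a polyhedron of dimension less than $k$ into $A$ is homotopic in $W$ to a constant.

By homotopy extension, such a map extends, with values in $W$, to any polyhedron containing its domain as a subpolyhedron. A space is $k$-fillable in itself exactly when it is $(k-1)$-connected in the usual sense. For $k=0$ this means nonempty, and for $k=1$ it means nonempty and path connected.

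LEMMA 2. *Consider a nonempty family of convex, relatively open subsets of a convex set in $X$. If any $k+1$ members, not necessarily distinct, have a common point, then the union is $(k-1)$-connected.*

PROOF. By compactness of polyhedra we may assume that the family is finite. A paracompact space with an open cover whose nonempty finite intersections are contractible is homotopy equivalent to the nerve of the cover [10, Corollary 4G.3]. Here the nerve has the same $k$-skeleton as a simplex, so it is $(k-1)$-connected. ∎

## 2. A variational principle

Let $f:Q\to\mathbb R$ be continuous. For $x\in Q$ and positive numbers $\alpha,\beta,r,R$ we set
$$L(x;\beta,r)=\{y\in Q\cap U(x,r)\mid f(y)<f(x)-\beta r\},$$
$$\Delta(x;\alpha,R)=\{y\in Q\cap U(x,R)\mid f(y)<f(x)-\alpha\|y-x\|\}.$$
The first set lies in the second when $\alpha<\beta$ and $r\le R$.

DEFINITION 3. Let $k\ge0$ and $\sigma>0$. The function $f$ is *$(k,\sigma)$-regular* at $x$ if, whenever $0<\alpha<\beta<\sigma$ and $R>0$, there are arbitrarily small $r>0$ for which $L(x;\beta,r)$ is $k$-fillable in $\Delta(x;\alpha,R)$.

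This property depends only on the values of $f$ near $x$, and it is preserved when $k$ is lowered. The admissible radii $r$ may depend on $x$ in any manner. The next proposition shows that no uniformity in $x$ is needed.

PROPOSITION 1. *Let $f:Q\to\mathbb R$ be continuous and let $a\in\mathbb R$. For $w:Q\to\mathbb R$ write*
$$A(w)=\{y\in Q\mid f(y)<w(y)\},\qquad A^-(w)=\{y\in A(w)\mid f(y)<a\}.$$
*Let $u:Q\to\mathbb R$ be bounded above and Lipschitz with a constant $\ell<\sigma$. Suppose that $f$ is $(k,\sigma)$-regular at every point of an open set $\Omega\subset Q$ containing $A(u)\setminus A^-(u)$. Then $(A(u),A^-(u))$ is $k$-connected.*

PROOF. We use induction on $k$, for all data simultaneously. The conclusion is trivial for $k=-1$. Let $k\ge0$, and fix $\ell<\alpha<\beta<\beta_1<\sigma$.

Let $\mathcal L$ be the set of $\alpha$-Lipschitz functions $w\le u$. By the induction hypothesis,
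$$(A(w),A^-(w))\ \text{ is $(k-1)$-connected for every } w\in\mathcal L. \tag{2.1}$$
Call $w\in\mathcal L$ *good* if every map $(P,P_0)\to(A(w),A^-(w))$ with $\dim P\le k$ is homotopic in $A(u)$, relative to $P_0$, to a map into $A^-(u)$. We must show that $u$ is good.

The function $\min\{u,a\}$ is good. From now on let $w$ be the pointwise supremum of all good functions. Then $w\in\mathcal L$ and $w\ge\min\{u,a\}$.

(a) *The function $w$ is good.* Let $\gamma:(P,P_0)\to(A(w),A^-(w))$ with $\dim P\le k$. Its image is covered by finitely many open sets $A(w_1),\dots,A(w_q)$, with each $w_i$ good. Triangulate $(P,P_0)$ so that every closed simplex $s$ is mapped into one of them, and put
$$w_s=\min\{w_i\mid \gamma(s)\subset A(w_i)\}.$$
Then $w_s\in\mathcal L$ and $\gamma(s)\subset A(w_s)$. If $s'$ is a face of $s$, then $w_{s'}\le w_s$.

Over successive skeleta we construct a homotopy of $\gamma$, stationary on $P_0$, during which each simplex $s$ stays in $A(w_s)$. We also require that $s$ end in $A^-(w_s)$ if $\dim s<k$.

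For $s\not\subset P_0$, the homotopy is already given on $(s\times\{0\})\cup(\partial s\times[0,1])$. This is a disc of dimension $\dim s$, mapped into $A(w_s)$, and its boundary $\partial s\times\{1\}$ is mapped into $A^-(w_s)$. If $\dim s<k$, (2.1) gives an extension to $s\times[0,1]$ in $A(w_s)$ which sends $s\times\{1\}$ into $A^-(w_s)$. If $\dim s=k$, we take any extension in $A(w_s)$.

After this homotopy, each $k$-simplex $s\not\subset P_0$ is mapped as $(s,\partial s)\to(A(w_i),A^-(w_i))$ for some $i$. Since $w_i$ is good, this simplex can be moved within $A(u)$ into $A^-(u)$, with its boundary fixed. This proves (a).

(b) *Choice of a point.* It remains to prove $w=u$. Suppose not. The continuous function $w-u$ is negative somewhere, and it is bounded below by $\min\{0,a-\sup u\}$. Put $\kappa=(\alpha-\ell)/2$. Ekeland's principle [7] gives $x\in Q$ with $w(x)<u(x)$ which minimizes $w-u+\kappa\|\cdot-x\|$ on $Q$. Hence
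$$w(y)\ge w(x)-(\alpha-\kappa)\|y-x\|\qquad\forall y\in Q.$$
For $0<\kappa\rho\le u(x)-w(x)$ define
$$w^\rho(y)=w(x)+\kappa\rho-\alpha\|y-x\|.$$
Then $w^\rho\in\mathcal L$ and
$$w^\rho\le w\quad\text{outside }U(x,\rho). \tag{2.2}$$
We shall prove that $w^\rho$ is good for small $\rho$. Since $w^\rho(x)>w(x)$, this will contradict the definition of $w$.

If $f(x)<w(x)$, then $Q\cap U(x,\rho)\subset A(w)$ for small $\rho$. If $f(x)>w(x)$, then $U(x,\rho)$ misses $A(w^\rho)$ for small $\rho$. In both cases (2.2) gives $A(w^\rho)\subset A(w)$, so $w^\rho$ is good by (a).

We may therefore assume $f(x)=w(x)$. Since $\min\{u(x),a\}\le w(x)<u(x)$, we have $a\le f(x)<u(x)$, and so $x\in\Omega$.

(c) *Filling near $x$.* Choose $R>0$ such that $V=Q\cap U(x,R)$ lies in $\Omega\cap A(u)$. Choose $r\le R$ such that $L(x;\beta,r)$ is $k$-fillable in $\Delta(x;\alpha,R)$. Since $w$ is $\alpha$-Lipschitz and $w(x)=f(x)$,
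$$\Delta(x;\alpha,R)\subset V\cap A(w). \tag{2.3}$$
Put $\eta=(\beta_1-\beta)r/2$ and $a_1=f(x)-\beta r$, and define on $Q$
$$f_1=\max\{f,\ a_1-\eta\},\qquad u_1=\min\{w,\ f(x)+\eta-\beta_1\|\cdot-x\|\},$$
$$E=\{f_1<u_1\},\qquad E^-=E\cap\{f_1<a_1\}.$$
For $y\in E$ we have $\beta_1\|y-x\|<\beta r+2\eta=\beta_1r$. Thus
$$E\subset V\cap A(w),\qquad E^-\subset L(x;\beta,r).$$

The functions $f_1$ and $f$ agree on the open set $\Omega\cap\{f>a_1-\eta\}$, which contains $E\setminus E^-$. The induction hypothesis, applied to $f_1,a_1,u_1$, shows that $(E,E^-)$ is $(k-1)$-connected. So every map from a polyhedron of dimension less than $k$ into $E$ can be moved within $E$ into $L(x;\beta,r)$. By (2.3) and the choice of $r$,
$$E\ \text{ is $k$-fillable in }\ V\cap A(w). \tag{2.4}$$

Near $x$ we have $f_1=f$ and $u_1=w$. Hence we can take $\rho<R/2$ so small that
$$A(w)\cap U(x,2\rho)\subset E. \tag{2.5}$$

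(d) *The function $w^\rho$ is good.* Let $\gamma:(P,P_0)\to(A(w^\rho),A^-(w^\rho))$ with $\dim P\le k$. Triangulate $(P,P_0)$ so that the image of each simplex has diameter less than $\rho$. Let $P_1$ be the union of the closed simplices mapped into $A(w)$, and let $P_2$ be the union of the remaining closed simplices. We have $P_0\subset P_1$, because $A^-(u)\subset A(w)$.

By (2.2), the image of each remaining simplex meets $U(x,\rho)$. Hence $\gamma(P_2)\subset U(x,2\rho)$. The polyhedron $P_1\cap P_2$ consists of proper faces of these simplices, so its dimension is less than $k$. By (2.5) it is mapped into $E$.

By (2.4), the restriction of $\gamma$ to $P_1\cap P_2$ extends to a map $P_2\to V\cap A(w)$. Together with $\gamma|P_1$, this defines a map $\gamma':(P,P_0)\to(A(w),A^-(w))$. The linear homotopy from $\gamma$ to $\gamma'$ is stationary on $P_1$, and on $P_2$ it stays in the convex set $V\subset A(u)$. Applying (a) to $\gamma'$ shows that $w^\rho$ is good. ∎

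DEFINITION 4. A real number $c$ is a *$k$-dimensional minimax value* of $f$ on $Q$ if there are a polyhedral pair $(P,P_0)$, with $P\neq\emptyset$ and $\dim P\le k$, and a map $\gamma_0:P_0\to Q$ such that $f\circ\gamma_0<c$ on $P_0$ and
$$c=\inf\Big\{\max_P f\circ\gamma\ \Big|\ \gamma:P\to Q,\ \gamma|P_0=\gamma_0\Big\}.$$

A finite infimum of $f$ is obtained when $P$ is a point and $P_0=\emptyset$. A mountain pass value is obtained when $P=[0,1]$ and $P_0=\{0,1\}$. The usual finite-dimensional linking values are obtained when $P$ is a ball and $P_0$ is its boundary.

THEOREM 1. *Let $f$ be continuous on the closed convex set $Q$, and let $c$ be a $k$-dimensional minimax value of $f$ on $Q$. For every $\varepsilon>0$ there is $x\in Q$ with $|f(x)-c|<\varepsilon$ at which $f$ is not $(k,\varepsilon)$-regular.*

*That is, there are $0<\alpha<\beta<\varepsilon$ and $R>0$ such that, for all sufficiently small $r>0$, the set $L(x;\beta,r)$ is not $k$-fillable in $\Delta(x;\alpha,R)$.*

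PROOF. Otherwise Proposition 1 applies with $a=c$, $u\equiv c+\varepsilon$ and $\Omega=\{|f-c|<\varepsilon\}$. An extension $\gamma$ of $\gamma_0$ with $f\circ\gamma<c+\varepsilon$ can then be deformed, relative to $P_0$, into $\{f<c\}$. Since $P$ is compact, this contradicts the definition of $c$. ∎

For $k=0$ the conclusion says that $x$ is a local minimum of $f+\alpha\|\cdot-x\|$, as in Ekeland's principle. For $k=1$, either this holds or, at every small scale, there are two points of $L(x;\beta,r)$ which cannot be joined within $\Delta(x;\alpha,R)$.

## 3. Necessary conditions for minimax problems

Let $f,g_1,\dots,g_m$ be continuous on $X$, where $m\ge0$, and put
$$S=\{x\in Q\mid g_i(x)\le0,\ i=1,\dots,m\}.$$
Fix a polyhedral pair $(P,P_0)$ with $P\ne\emptyset$ and $\dim P\le k$, and a map $\gamma_0:P_0\to S$. We consider the problem
$$\text{minimize }\ \max_P f\circ\gamma\quad\text{subject to}\quad\gamma:P\to S,\quad\gamma|P_0=\gamma_0. \tag{3.1}$$
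In this section and the next we assume that its infimum $c$ is finite and that
$$f\circ\gamma_0<c,\qquad g_i\circ\gamma_0<0\quad(i=1,\dots,m)\qquad\text{on }P_0. \tag{3.2}$$
When $P$ is a point and $P_0$ is empty, (3.1) is an ordinary programming problem and (3.2) is void.

We set
$$h_0=f-c,\qquad h_i=g_i\ \ (i\ge1),\qquad h=\max_{0\le i\le m}h_i,\qquad I(x)=\{i\mid h_i(x)=h(x)\}.$$
The inequality $|h(x)|<\varepsilon$ expresses approximate feasibility and complementarity. It gives $f(x)<c+\varepsilon$, $g_i(x)<\varepsilon$ for all $i$, and $|h_i(x)|<\varepsilon$ for $i\in I(x)$. When $m=0$, it says that $|f(x)-c|<\varepsilon$.

LEMMA 3. *The number $0$ is a $k$-dimensional minimax value of $h$ on $Q$.*

PROOF. By (3.2), $h\circ\gamma_0<0$. A minimizing sequence of (3.1) shows that the minimax value of $h$ is at most $0$. An extension $\gamma:P\to Q$ of $\gamma_0$ with $\max h\circ\gamma<0$ would be feasible for (3.1) and would satisfy $\max f\circ\gamma<c$, which is impossible. ∎

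PROPOSITION 2. *Let a continuous function $\varphi:X\to\mathbb R$ be B-differentiable at $x\in Q$. Suppose that, for each $\theta\in(0,\sigma)$, the cone*
$$\{d\in T(x)\mid\varphi^\square(x;d)<-\theta\|d\|\}$$
*is $(k-1)$-connected. Then $\varphi|Q$ is $(k,\sigma)$-regular at $x$.*

PROOF. Let $0<\alpha<\theta<\beta<\sigma$ and $R>0$. Put
$$O=\{d\in X\mid\varphi^\square(x;d)<-\theta\|d\|\},\qquad M=(Q-x)\cap U(0,r).$$
The set $O$ is an open cone. The set $M$ is convex, contains $0$, and generates the cone $T(x)$. For all small $r$, B-differentiability gives
$$L(x;\beta,r)\subset x+(O\cap M)\subset\Delta(x;\alpha,R).$$
So it suffices to show that $O\cap M$ is $(k-1)$-connected. It is nonempty, because it contains small positive multiples of any element of $O\cap T(x)$.

Let $\gamma$ map the boundary of a $j$-simplex into $O\cap M$, where $1\le j\le k$. Extend it to a map of the simplex into $O\cap T(x)$. Let $\gamma'$ be the piecewise affine interpolation of this extension on a fine triangulation. Then $\gamma'$ has values in $O$, and on the boundary the linear homotopy from $\gamma$ to $\gamma'$ stays in $O\cap M$.

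The image of $\gamma'$ lies in the convex hull of finitely many points of $T(x)$. Hence $t\gamma'$ has values in $O\cap M$ for some $t\in(0,1]$. On the boundary, the maps $s\gamma'$ with $t\le s\le1$ also stay in $O\cap M$. Thus $\gamma$ is null-homotopic in $O\cap M$. ∎

Theorem 1 of [18] says that the cone of feasible descent directions is empty at a minimum. Its counterpart for (3.1) is the following.

THEOREM 2. *Assume (3.2), and let $f,g_1,\dots,g_m$ be B-differentiable at every point of $Q$. For every $\varepsilon>0$ there are $x\in Q$ and $\theta\in(0,\varepsilon)$ such that $|h(x)|<\varepsilon$ and the cone*
$$F_\theta(x)=\{d\in T(x)\mid h_i^\square(x;d)<-\theta\|d\|\quad\forall i\in I(x)\}$$
*is not $(k-1)$-connected.*

PROOF. Near any $x\in Q$ we have $h=\max_{i\in I(x)}h_i$. Hence $h$ is B-differentiable at $x$, and $h^\square(x;\cdot)=\max_{i\in I(x)}h_i^\square(x;\cdot)$. Lemma 3 and Theorem 1 give $x$ with $|h(x)|<\varepsilon$ at which $h|Q$ is not $(k,\varepsilon)$-regular. Now apply Proposition 2. ∎

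We now pass to multipliers.

THEOREM 3. *Under the assumptions of Theorem 2, choose for each $x\in Q$ and each $i\in\{0,\dots,m\}$ any exhaustive family $\mathcal E_i(x)$ for $h_i$ at $x$. For every $\varepsilon>0$ there are a point $x\in Q$, sets $B_{ij}\in\mathcal E_i(x)$ and numbers $\lambda_{ij}$, indexed by $i\in I(x)$ and $0\le j\le k$, such that*

(a) $|h(x)|<\varepsilon$,

(b) $\lambda_{ij}\ge0$ *and* $\sum_{i,j}\lambda_{ij}=1$,

(c) $\operatorname{dist}\big(0,\ \sum_{i,j}\lambda_{ij}B_{ij}+N(x)\big)<\varepsilon$.

PROOF. Take $x$ and $\theta$ from Theorem 2. By exhaustiveness, $F_\theta(x)$ is the union of the sets
$$\{d\in T(x)\mid\delta^*(d\mid B_i)+\theta\|d\|<0\quad\forall i\in I(x)\}$$
over all choices $B_i\in\mathcal E_i(x)$. These sets are convex and open in $T(x)$. By Lemma 2, some $k+1$ of them have no common point.

Denote the corresponding choices by $B_{ij}$, and put $B=\operatorname{co}\bigcup_{i,j}B_{ij}$. This set is convex and $w^*$-compact, and no $d\in T(x)$ satisfies $\delta^*(d\mid B)<-\theta\|d\|$. Lemma 1 gives $\operatorname{dist}(0,B+N(x))\le\theta<\varepsilon$, which yields (b) and (c). ∎

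No relation is required between the families chosen at different points.

COROLLARY 1. *Let $f$ be Fréchet differentiable at every point of a Banach space $X$.*

(a) *If $c$ is a $k$-dimensional minimax value of $f$ on $X$ for some $k$, there are points $x_n$ with $f(x_n)\to c$ and $\|Df(x_n)\|\to0$.*

(b) *If $a'<a<b$ and $\|Df\|\ge\sigma>0$ on $\{a'<f<b\}$, the inclusion $\{f<a\}\subset\{f<b\}$ is a weak homotopy equivalence.*

PROOF. Part (a) is Theorem 3 with $Q=X$, $m=0$ and $\mathcal E_0(x)=\{\{Df(x)\}\}$. In (b), the cones of Proposition 2 are nonempty and convex at each point of $\{a'<f<b\}$. So Proposition 1 applies with $u\equiv b$ for every $k$. ∎

A uniform version of the qualification (U) of [18] gives a condition of Kuhn–Tucker type.

COROLLARY 2. *In Theorem 3, suppose that there are $\varepsilon_0,\kappa,K>0$ with the following properties at every $x\in Q$ with $|h(x)|<\varepsilon_0$. The members of $\mathcal E_0(x)$ lie in the ball of radius $K$ about $0$, and*

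(U) *for every choice of $B_{ij}\in\mathcal E_i(x)$, where $i\in I(x)\setminus\{0\}$ and $0\le j\le k$, there is $d\in T(x)$ with $\|d\|\le1$ and $\delta^*(d\mid B_{ij})\le-\kappa$ for all these $i,j$.*

*Then, for $\varepsilon<\min\{\varepsilon_0,\kappa/2\}$, the conclusion of Theorem 3 holds with $0\in I(x)$, $|f(x)-c|<\varepsilon$ and $\sum_j\lambda_{0j}\ge\kappa/(2K+2\kappa)$.*

PROOF. Put $\lambda=\sum_j\lambda_{0j}$, with $\lambda=0$ if $0\notin I(x)$. Take an element of norm less than $\varepsilon$ in the set appearing in (c), and evaluate it at the vector $d$ of (U). This gives $-\varepsilon\le\lambda K-(1-\lambda)\kappa$, and the assertions follow. ∎

## 4. Locally Lipschitz functions on a Hilbert space

In this section $X$ is a Hilbert space, identified with $X^*$, and $Q=X$. No directional differentiability is assumed.

THEOREM 4. *Let $X$ be a Hilbert space and $Q=X$. Assume (3.2), and let $f,g_1,\dots,g_m$ be locally Lipschitz. For every $\varepsilon>0$ there are $x\in X$ with $|h(x)|<\varepsilon$ and $C>0$ with the following property. For every sufficiently small $t>0$ there are $z_0,\dots,z_k\in U(x,t)$ and $\zeta_0,\dots,\zeta_k\in X$ such that*
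$$h(z_j+v)\ge h(z_j)+\langle\zeta_j,v\rangle-Ct^{-1}\|v\|^2\qquad(\|v\|\le t,\ 0\le j\le k), \tag{4.1}$$
$$\operatorname{dist}(0,\operatorname{co}\{\zeta_0,\dots,\zeta_k\})\le\varepsilon. \tag{4.2}$$

The scaling in (4.1) is the one underlying the linear generalized gradient of J. S. Treiman [16].

PROOF. By Lemma 3 and Theorem 1 there is $x$ with $|h(x)|<\varepsilon$ at which $h$ is not $(k,\varepsilon)$-regular. The rest of the argument is local. After translating, subtracting a constant and modifying $h$ away from $x$, we may suppose that $x=0$, that $h(0)=0$, and that $h$ is bounded and $K$-Lipschitz on $X$, with $K>0$.

Take $0<\alpha<\beta<\varepsilon$ and $R>0$ for which fillability fails at all small scales. Put
$$\eta=\beta-\alpha,\qquad\mu=\frac{2\eta}{K^2},\qquad b=\beta+\frac{\alpha(K+\beta)}{\eta},\qquad\rho=\frac{K+\beta+b+1}{\beta}.$$
Fix any sufficiently small $r<R/\rho$, and define
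$$\varphi(y)=r^{-1}h(ry),\qquad e(y)=\inf_{z\in X}\Big\{\varphi(z)+\frac{\|y-z\|^2}{2\mu}\Big\}.$$
Both functions are $K$-Lipschitz, and $\varphi-\eta\le e\le\varphi$.

For a continuous function bounded below on a Hilbert space, this infimum is attained for all $y$ in a dense set $Y$ [4, Chapter 1, §§3 and 5]. For $y\in Y$ choose a minimizer $z(y)$, and put $\zeta(y)=(y-z(y))/\mu$. Expanding the square gives
$$\varphi(z(y)+v)\ge\varphi(z(y))+\langle\zeta(y),v\rangle-\frac{\|v\|^2}{2\mu}\qquad\forall v, \tag{4.3}$$
$$e(y')\le q_y(y'):=e(y)+\langle\zeta(y),y'-y\rangle+\frac{\|y'-y\|^2}{2\mu}\qquad\forall y'. \tag{4.4}$$
By (4.3), $\|\zeta(y)\|\le K$.

We claim that there are $y_0,\dots,y_k\in Y\cap U(0,\rho)$ for which the vectors $\zeta_j=\zeta(y_j)$ satisfy (4.2). The theorem then follows from (4.3), with
$$z_j=rz(y_j),\qquad t=(\rho+K\mu)r,\qquad C=\frac{\rho+K\mu}{2\mu}.$$
Suppose that the claim is false.

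(a) *The function $e$ is $(k,\varepsilon)$-regular at every $p\in U(0,\rho)$.* Let $0<\alpha'<\beta'<\varepsilon$ and $R'>0$, and put $\Lambda=(2K+1)/(\varepsilon-\alpha')$. Take any $s>0$ such that
$$U(p,s)\subset U(0,\rho),\qquad(\Lambda+1)s<R',\qquad(\Lambda+1)^2s<2\mu.$$
For $y\in Y\cap U(p,s)$ consider the open convex set
$$W_y=\{y'\in U(p,R')\mid q_y(y')<e(p)-\alpha'\|y'-p\|\}.$$
In this step $L$ and $\Delta$ refer to the function $e$. By (4.4), each $W_y$ lies in $\Delta(p;\alpha',R')$. These sets cover $L(p;\beta',s)$, since $q_y(y')\to e(y')$ as $y\to y'$ in $Y$.

Given $k+1$ of the indices $y$, our supposition and Lemma 1 provide a unit vector $d$ with $\langle\zeta(y),d\rangle<-\varepsilon$ for each of them. For these indices,
$$q_y(p+\Lambda sd)<e(p)+(2K+1)s-\varepsilon\Lambda s=e(p)-\alpha'\Lambda s.$$
Thus any $k+1$ of the sets $W_y$ meet. Their union is $(k-1)$-connected by Lemma 2, which proves (a).

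(b) *The contradiction.* We use the notation of Proposition 1 for the function $\tilde e=\max\{e,-b-1\}$ and the level $a=-b$. Put
$$u(y)=K+\beta-\beta\|y\|,\qquad w(y)=\min\{u(y),\ -\eta-\alpha\|y\|\}.$$
Then $A(w)\subset A(u)\subset U(0,\rho)$. By (a), Proposition 1 applies with $\Omega=U(0,\rho)\cap\{e>-b-1\}$. Hence both $(A(u),A^-(u))$ and $(A(w),A^-(w))$ are $k$-connected.

For $y\in A^-(u)$ we have
$$\tilde e(y)+\alpha\|y\|=\frac\alpha\beta\big(\tilde e(y)+\beta\|y\|\big)+\frac\eta\beta\,\tilde e(y)<\frac{\alpha(K+\beta)-\eta b}{\beta}=-\eta.$$
Therefore $A^-(u)=A^-(w)$. With $L$ and $\Delta$ now referring to $h$, the inequalities $\varphi-\eta\le e\le\varphi\le K\|\cdot\|$ give
$$U(0,1)\subset A(u),\qquad r^{-1}L(0;\beta,r)\subset A(w)\subset r^{-1}\Delta(0;\alpha,R). \tag{4.5}$$
In particular $A(u)\ne\emptyset$. Since the first pair is $0$-connected, $A^-(u)$ is nonempty, and so is $A(w)$.

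Let $\gamma$ map a polyhedron of dimension less than $k$ into $r^{-1}L(0;\beta,r)$. Within $A(w)$ it is homotopic to a map $\gamma'$ into $A^-(w)$. Since $\gamma$ is null-homotopic in $U(0,1)\subset A(u)$, the map $\gamma'$ extends in $A(u)$ to the cone over its domain. This cone has dimension at most $k$. So the extension can be moved, relative to the base, into $A^-(u)\subset A(w)$.

Thus $\gamma$ is null-homotopic in $A(w)$. By (4.5), $L(0;\beta,r)$ is $k$-fillable in $\Delta(0;\alpha,R)$, contrary to the choice of $\alpha,\beta,R$. ∎

We first deduce a rule which asks of the approximating sets only the hypothesis (H). The $k+1$ sets are then taken at neighboring points.

COROLLARY 3. *Under the assumptions of Theorem 4, choose for each $z$ and $i$ any set $B_i(z)$ satisfying (H) for $h_i$ at $z$. For every $\varepsilon>0$ there are points $z_0,\dots,z_k$, at mutual distances less than $\varepsilon$ and with $|h(z_j)|<\varepsilon$, and numbers $\lambda_{ij}\ge0$ with sum $1$, such that*
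$$\operatorname{dist}\Big(0,\ \sum_{j=0}^k\sum_{i\in I(z_j)}\lambda_{ij}B_i(z_j)\Big)\le\varepsilon.$$

PROOF. Take $t$ small in Theorem 4. For every $d$, (4.1) gives
$$\langle\zeta_j,d\rangle\le h^\square(z_j;d)=\max_{i\in I(z_j)}h_i^\square(z_j;d)\le\max_{i\in I(z_j)}\delta^*(d\mid B_i(z_j)).$$
Hence $\zeta_j\in\operatorname{co}\bigcup_{i\in I(z_j)}B_i(z_j)$, and (4.2) gives the result. ∎

A vector $\zeta$ is a *proximal subgradient* of $h$ at $z$ if $h(z+v)\ge h(z)+\langle\zeta,v\rangle-C\|v\|^2$ for some $C$ and all small $v$. The *limiting subdifferential* $\partial_Lh(x)$ consists of the weak limits of sequences of proximal subgradients taken at points tending to $x$ [4]. The *Michel–Penot subdifferential* [15] is the convex set
$$\partial^\diamond h(x)=\{\zeta\mid\langle\zeta,d\rangle\le h^\diamond(x;d)\ \ \forall d\},$$
where
$$h^\diamond(x;d)=\sup_{p\in X}\ \limsup_{t\downarrow0}\,[h(x+tp+td)-h(x+tp)]\,t^{-1}.$$
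It is contained in Clarke's gradient, and it reduces to the derivative at points of Gâteaux differentiability.

COROLLARY 4. *Under the assumptions of Theorem 4 the following hold.*

(a) *For every $\varepsilon>0$ there are $x$ with $|h(x)|<\varepsilon$ and $\zeta_0,\dots,\zeta_k\in\partial_Lh(x)$ satisfying (4.2).*

(b) *If $X=\mathbb R^n$, these vectors can be taken in $\partial_Lh(x)\cap\partial^\diamond h(x)$. In particular $\operatorname{dist}(0,\partial^\diamond h(x))\le\varepsilon$.*

(c) *If $X=\mathbb R^n$ and $\{|h|<\varepsilon\}$ is bounded for some $\varepsilon>0$, there is $\bar x$ with $h(\bar x)=0$ such that $0$ is a convex combination of $k+1$ elements of $\partial_Lh(\bar x)$.*

PROOF. The vectors in (4.1) are proximal subgradients, bounded by a local Lipschitz constant of $h$. Let $t\to0$ along a sequence on which they converge weakly and the convex coefficients in (4.2) converge. Weak lower semicontinuity of the norm gives (a).

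In $\mathbb R^n$ we may also suppose that each $(z_j-x)/t$ converges. Put $v=tsd$ in (4.1), where $s>0$ and $s\|d\|\le1$. By the Lipschitz property, the limit vectors satisfy
$$s\,h^\diamond(x;d)=h^\diamond(x;sd)\ge s\langle\zeta_j,d\rangle-Cs^2\|d\|^2.$$
Dividing by $s$ and letting $s\downarrow0$ proves (b).

For (c), let $\varepsilon\to0$ in (a), and use the fact that in $\mathbb R^n$ the mapping $\partial_Lh$ is locally bounded and has a closed graph. ∎

For instance, a coercive locally Lipschitz function on $\mathbb R^n$ has, at some point of each mountain pass level, two limiting subgradients whose segment contains $0$.

## 5. Examples

In all three examples $Q=X$ and $m=0$.

EXAMPLE 1. *The number $k+1$ cannot be lowered.* Let $k\ge1$, and let $P\subset\mathbb R^k$ be a $k$-simplex with vertices $a_0,\dots,a_k$ and barycenter $0$. Let $\gamma_0$ be the inclusion of its boundary, and put
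$$f(x)=\min_j\langle a_j,x\rangle.$$
Then $f<0$ away from the origin. Every extension of $\gamma_0$ takes the value $0$, so $c=0$.

The sets $\{a_j\}$ with $\langle a_j,x\rangle=f(x)$ form an exhaustive family at $x$, and every limiting subgradient is one of the $a_j$. All convex combinations of $k$ vertices lie on $\partial P$, which has positive distance from $0$. Hence Theorems 3 and 4 fail with $k$ terms in place of $k+1$. In particular, one set satisfying (H) does not suffice for a mountain pass.

EXAMPLE 2. *An exact stationary point need not exist.* On $\mathbb R^2$ let
$$f(x_1,x_2)=x_2\,\frac{x_2^2-x_1^4}{x_2^2+x_1^4},\qquad f(0,0)=0.$$
Since $|f(x)-x_2|\le x_1^2$, the function is differentiable everywhere, and $Df(0)=(0,1)$.

The identity $f(\lambda x_1,\lambda^2x_2)=\lambda^2f(x_1,x_2)$ shows that $Df$ is locally bounded and that $x_1\partial_1f+2x_2\partial_2f=2f$. So a stationary point must be a zero of $f$. Away from the origin, the zeros lie on $x_2=0$, where $\partial_2f=-1$, and on $x_2=\pm x_1^2$, where $\partial_2f=1$. Thus $Df$ vanishes nowhere.

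The function is negative at $(0,-1)$ and at $(1,1/2)$. Every path between these points crosses $x_2=0$. On the path formed by the negative $x_2$-axis and the parabola $x_2=x_1^2/2$ we have $f\le0$. Hence $0$ is a mountain pass value.

Moreover, every sequence with $f\to0$ and $Df\to0$ converges. Indeed, write its terms as $(\lambda p_1,\lambda^2p_2)$ with $\lambda>0$ and $p_1^4+p_2^2=1$. Then $\partial_2f(p)\to0$, so $|f(p)|$ is eventually bounded away from $0$, and therefore $\lambda\to0$. So $\varepsilon$ cannot be removed from Theorem 3 even under Palais–Smale compactness at the level $c$.

EXAMPLE 3. *Gâteaux differentiability does not suffice.* Regard $X=\mathbb R\times L^2([0,1];\mathbb C)$ as a real Hilbert space, and let $e_0=(1,0)$ and $e_1=(0,1)$. Put
$$\psi(s)=2\sin\frac{3\pi s}{2},\qquad g(x)=\langle x,e_0\rangle+\|x\|\,\psi\Big(\frac{\langle x,e_1\rangle}{\|x\|}\Big),\qquad g(0)=0.$$
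For a unit vector $x$ with $s_i=\langle x,e_i\rangle$ we have
$$Dg(x)=e_0+\psi'(s_1)e_1+\big(\psi(s_1)-s_1\psi'(s_1)\big)x.$$

Suppose that this vector vanishes. Then $s_0^2+s_1^2=1$ and $s_1=\psi'(s_1)s_0$. By homogeneity $g(x)=0$, so $|\psi(s_1)|\le1$, and hence $|\psi'(s_1)|>8$. It follows that $|s_1|>0.99$, which gives $|\psi(s_1)|>1$, a contradiction. Since $\|Dg(x)\|$ is a continuous function of $(s_0,s_1)$ on the closed unit disc, $\|Dg\|$ lies between two positive constants on $X\setminus\{0\}$.

Define orthogonal operators by $V_s(\xi,z)=(\xi,\ \tau\mapsto e^{is\tau}z(\tau))$, and put
$$\Phi(x)=V_{\log\|x\|}\,x,\qquad\Phi(0)=0,\qquad f=g\circ\Phi.$$
The inverse of $\Phi$ is $x\mapsto V_{-\log\|x\|}x$. Away from $0$, both maps are $C^1$ with derivatives of norm at most $2$. So $f$ is Lipschitz, and on $X\setminus\{0\}$ it is $C^1$ with $\|Df\|$ bounded away from $0$.

By the Riemann–Lebesgue lemma, $\langle V_sd,e_1\rangle\to0$ as $s\to-\infty$. Hence $f(td)/t\to\langle d,e_0\rangle$ as $t\downarrow0$, for every $d$. Thus $f$ has the Gâteaux derivative $e_0$ at the origin.

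The map $\Phi$ fixes the unit sphere pointwise, so $f(-e_0)=-1$ and $f(e_1)=-2$. The image under $\Phi$ of any path between these points meets the set $\{\langle x,e_1\rangle=\|x\|/3\}$, on which $g\ge0$. Therefore $f$ has a mountain pass value, although its Gâteaux derivative exists everywhere and has norm bounded away from $0$. Consequently Corollary 1(a) fails for Lipschitz, Gâteaux differentiable functions, and Corollary 4(b) fails in infinite dimensions.
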